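# ON UNIFORM RATES OF ASYMPTOTIC REGULARITY FOR TWO NONEXPANSIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-step iteration of Jhade and Saluja for two nonexpansive mappings with a common fixed point in a uniformly convex Banach space, with arbitrary parameters in $[\varepsilon,1-\varepsilon]$, $0<\varepsilon<1/2$. On a compact convex set, the residuals tend to zero at a rate independent of the mappings, the starting point and the parameters. Among bounded closed convex subsets of a Hilbert space, only the compact ones have this property. A rate common to all closed convex subsets of the unit ball exists exactly when the space is finite-dimensional. In the unit ball of Euclidean $\mathbb R^d$, $d\ge2$, the worst residual at step $n$ lies between constant multiples of $n^{-2^{1-d}}$ and $n^{-2^{-13d-1}}$. For affine mappings its exact order is $n^{-2^{1-d}}$.

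*2010 AMS Subject Classification:* 47H09, 47J25

*Keywords and phrases:* Common fixed point; nonexpansive mapping; rate of asymptotic regularity; compactness; self-approaching sequence.

## 1. Introduction

Let $E$ be a real uniformly convex Banach space and $C\subset E$ a nonempty closed convex set. Let $S,T\colon C\to C$ be nonexpansive, that is, 1-Lipschitz, and suppose that their set $F$ of common fixed points is nonempty. The *residual* of $x\in C$ is
$$r(x)=\max\{\|x-Sx\|,\|x-Tx\|\}.$$
Throughout, $\varepsilon\in(0,1/2)$ is fixed and $\alpha_n,\beta_n\in[\varepsilon,1-\varepsilon]$.

A classical way to approximate points of $F$ is the scheme
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nSy_n,\qquad y_n=(1-\beta_n)x_n+\beta_nTx_n \tag{1.1}$$
(see [10]). Jhade and Saluja [4] studied the following two-mapping version of the process of Agarwal, O'Regan and Sahu [1]:
$$x_{n+1}=(1-\alpha_n)Tx_n+\alpha_nSy_n,\qquad y_n=(1-\beta_n)x_n+\beta_nTx_n. \tag{1.2}$$
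Their convergence theorems for (1.2) rest on the fact that $r(x_n)\to0$ [4, Lemma 3.2]. This requires neither compactness nor any regularity of the parameters. We ask when it holds at a uniform rate, and what that rate is.

Rates are known for related schemes whose parameters vary little. Khan and Kohlenbach [5] treated the Kuhfittig iteration with a constant parameter. Sipoş [8] treated the parallel algorithm in Hilbert spaces, with a rate depending on a Cauchy modulus for the total variation of the weights. Under compactness, Kohlenbach, Leuştean and Nicolae [6] obtained rates of metastability for general Fejér monotone sequences. These locate long intervals of good iterates, but not an index after which all iterates are good.

REMARK 1.1. A telescoping argument shows that one of $r(x_1),\dots,r(x_N)$ is small. The difficulty is that the residual can grow again. We show that large growth forces the orbit to contain a long sequence of points, each closer than its predecessor to all points before that predecessor. Compactness and dimension limit the length of such sequences.

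We prove that a uniform rate exists on every compact convex set (Theorem 3.3). It is polynomial in finite-dimensional spaces whose modulus of convexity is of power type (Theorem 3.4). Compactness is necessary for bounded closed convex sets in Hilbert spaces, and for the unit ball in every uniformly convex space (Theorem 3.6). For affine mappings of Euclidean $\mathbb R^d$, $d\ge2$, we find the exact order (Theorem 3.7). It follows that the best exponent for general nonexpansive mappings of Euclidean $\mathbb R^d$ is $2^{-\Theta(d)}$.

## 2. Preliminaries

We write $B_E$ for the closed unit ball of $E$ and $B^d$ for that of Euclidean $\mathbb R^d$.

DEFINITION 2.1. Let $K\subset B_E$ be nonempty, closed and convex. Then $\omega_n(K)$ is the supremum of $r(x_n)$ over all nonempty closed convex $C\subset K$, all nonexpansive $S,T\colon C\to C$ with $F\ne\emptyset$, and all sequences (1.2) with $x_1\in C$ and parameters in $[\varepsilon,1-\varepsilon]$. We write $\omega_n^{\rm aff}(K)$ for the supremum restricted to affine $S,T$.

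Both quantities are nonincreasing in $n$, since a tail of a sequence (1.2) is again such a sequence. The restriction to $B_E$ is only a normalization. Indeed, if $p\in F$, the intersection of $C$ with the closed ball of centre $p$ and radius $\|x_1-p\|$ is invariant under $S$ and $T$.

The modulus of convexity of $E$ is
$$\delta(s)=\inf\{1-\tfrac12\|u+v\|:u,v\in B_E,\ \|u-v\|\ge s\},\qquad 0<s\le2.$$
We have $0<\delta(s)\le s/2$, and $\delta(s)/s$ is nondecreasing [7, Section 1.e]. In a Hilbert space, $\delta(s)\ge s^2/8$. Put
$$g(t)=\tfrac12\varepsilon^2\delta(t/9),\qquad 0<t\le2,$$
so that $0<g(t)\le t/144$. The $k$-th iterate of $g$ is denoted by $g^k$.

LEMMA 2.2. *If $\|u\|,\|v\|\le R\le3$, $\|u-v\|\ge s>0$ and $\lambda\in[\varepsilon,1-\varepsilon]$, then $\|(1-\lambda)u+\lambda v\|\le R-6\varepsilon\delta(s/3)$.*

*Proof.* The vector is a convex combination of $(u+v)/2$, with weight at least $2\varepsilon$, and one of $u,v$. So its norm is at most $R-2\varepsilon R\delta(s/R)$, and $R\delta(s/R)\ge3\delta(s/3)$. ∎

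DEFINITION 2.3. A sequence of distinct points $z_0,\dots,z_L$ is *self-approaching* if
$$\|z_{k+1}-z_j\|<\|z_k-z_j\|\qquad(0\le j<k<L).$$
We write $L(E)$ for the supremum of $L$ over such sequences in $E$.

Conroy, Daneshvaramoli, Musco, Musco and Spalding-Jamieson [2] study these sequences in connection with navigable graphs. They prove the upper bound $8d$ for their length in Euclidean $\mathbb R^d$ [2, Theorem 1]. Part (b) below is thus known with a better constant. We include a short proof, which like theirs uses the inner products of the normalized steps.

LEMMA 2.4. (a) *If $\dim E=d$, then $L(E)\le2\cdot9^d$.* (b) *For Euclidean $\mathbb R^d$ we have $L(\mathbb R^d)\le13d$.*

*Proof.* (a) Translate so that $z_L=0$. By the usual volume estimate, the unit sphere can be partitioned into at most $9^d$ cells of diameter at most $1/2$. If $\|u\|\ge\|v\|>0$ and the directions of $u,v$ lie in one cell, then $\|u-v\|\le\|u\|-\frac12\|v\|$.

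For $j<k<L$ we have $\|z_k-z_j\|>\|z_j\|$. If the directions of $z_j,z_k$ lie in one cell, this forces $\|z_k\|>\frac32\|z_j\|$. Three indices $j<k<l<L$ in one cell would therefore give
$$\|z_l-z_j\|>\tfrac32\|z_k\|-\|z_j\|\ge\|z_k\|-\tfrac12\|z_j\|\ge\|z_k-z_j\|,$$
which is impossible.

(b) For $k<L$ put $h_k=z_k-z_{k+1}$, $\rho_k=\|h_k\|$ and $u_k=h_k/\rho_k$. For $j<k<L$,
$$\Delta_{jk}:=\|z_k-z_j\|^2-\|z_{k+1}-z_j\|^2=2\langle h_k,z_k-z_j\rangle-\rho_k^2>0.$$
Fix $j<L$ and let $\mu_j=1$. For $k>j$ define recursively, with sums over $j\le i<k$,
$$M_k=\sum\mu_i,\quad G_k=\sum\mu_i(z_k-z_i),\quad a_k=\sum\mu_i\Delta_{ik},\quad \mu_k=\frac{a_k}{2\rho_k^2},$$
the last two for $k<L$ only. Then $a_k=2\langle h_k,G_k\rangle-M_k\rho_k^2$ and $G_{k+1}=G_k-M_{k+1}h_k$. Hence
$$\|G_k\|^2-\|G_{k+1}\|^2=M_{k+1}(a_k-\mu_k\rho_k^2)\ge\frac{a_k^2}{4\rho_k^2}\ge\frac{\Delta_{jk}^2}{4\rho_k^2}.$$
Since $\|G_{j+1}\|=\rho_j$, we obtain $\sum_{k>j}\Delta_{jk}^2/\rho_k^2\le4\rho_j^2$.

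For $k\ge j+2$ we have $2\langle h_j,h_k\rangle=\Delta_{j+1,k}-\Delta_{jk}$, a difference of positive numbers. Also $\rho_{j+1}\le\|z_{j+2}-z_j\|+\rho_j<2\rho_j$ when $j+1<L$. It follows that
$$\sum_{k\ge j+2}\langle h_j,u_k\rangle^2\le\rho_j^2+\rho_{j+1}^2\le5\rho_j^2,$$
so $\sum_{k>j}\langle u_j,u_k\rangle^2\le6$. The Gram matrix $\Gamma$ of $u_0,\dots,u_{L-1}$ has rank at most $d$ and trace $L$, and $\operatorname{tr}\Gamma^2\le13L$. Thus $L^2\le d\operatorname{tr}\Gamma^2\le13dL$. ∎

LEMMA 2.5 (Dvoretzky [3]). *If $\dim E=\infty$, then for all $d\ge1$ and $\eta\in(0,1)$ there is a linear map $\Lambda$ from Euclidean $\mathbb R^d$ into $E$ with $(1-\eta)\|x\|\le\|\Lambda x\|\le\|x\|$ for all $x$.*

## 3. Main results

For $\alpha,\beta\in[\varepsilon,1-\varepsilon]$, one step of (1.2) is the mapping
$$Ux=(1-\alpha)Tx+\alpha Sy,\qquad y=(1-\beta)x+\beta Tx.$$
Note that $|r(x)-r(z)|\le2\|x-z\|$.

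LEMMA 3.1. *Let $x,z\in C$.*

(a) *We have $\|Ux-x\|\le2r(x)$ and $r(Ux)\le5r(x)$.*

(b) *If $C\subset B_E$, $r(x)\ge t>0$ and $r(z)\le1/2$, then*
$$\|Ux-z\|\le\|x-z\|+2r(z)-12g(t).$$

*Proof.* (a) We have $\|Sy-x\|\le\|y-x\|+\|Sx-x\|\le2r(x)$, and both assertions follow.

(b) Put $R_1=\|x-z\|+r(z)$ and $R_2=R_1+r(z)\le3$. The points $x,Tx,y$ are within $R_1$ of $z$, and $\|Sy-z\|\le\|y-z\|+r(z)\le R_2$. Since
$$r(x)\le2\|x-Tx\|+\|Tx-Sy\|,$$
one of the two norms on the right is at least $t/3$.

If $\|Tx-Sy\|\ge t/3$, Lemma 2.2 gives $\|Ux-z\|\le R_2-6\varepsilon\delta(t/9)$. If $\|x-Tx\|\ge t/3$, it gives $\|y-z\|\le R_1-6\varepsilon\delta(t/9)$, and hence $\|Ux-z\|\le R_2-6\varepsilon^2\delta(t/9)$. ∎

The next lemma is the key step. Counting separated approximate fixed points is also the idea behind the metastability bounds of [6]. Here we choose the points by last exit times, which yields a full rate for the residuals.

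LEMMA 3.2. *Let $C\subset B_E$ and let $\{x_n\}$ be given by (1.2). Suppose that $t\in(0,2]$, $L\ge1$, $N>1/(6g^L(t))$ and $r(x_N)\ge t$. Then $C$ contains a self-approaching sequence $z_0,\dots,z_L$ whose mutual distances are at least $t/3$.*

*Proof.* Put $t_i=g^i(t)$ and take $p\in F$. If $r(x_n)\ge t_{L-1}$ for all $n\le N$, then Lemma 3.1(b) with $z=p$ gives $12Nt_L\le\|x_1-p\|\le2$, contrary to the hypothesis. So $r(x_n)<t_{L-1}$ for some $n\le N$.

For $0\le i<L$, let $n_i$ be the least index such that $r(x_n)\ge t_i$ for all $n_i\le n\le N$. Then $n_i>1$ and $r(x_{n_i-1})<t_i$. By Lemma 3.1(a),
$$t_i\le r(x_{n_i})<5t_i.$$
Since $5t_{i+1}<t_i$, we have $n_{L-1}<\dots<n_0$. Define $z_0=p$ and $z_k=x_{n_{L-k}}$ for $1\le k\le L$.

Let $0\le j<k<L$ and $i=L-k$. Then $r(z_j)<5t_{i+1}\le1/2$. For $n_i\le n\le N$, Lemma 3.1(b) gives
$$\|x_{n+1}-z_j\|\le\|x_n-z_j\|+10t_{i+1}-12t_{i+1}<\|x_n-z_j\|.$$
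As $z_k=x_{n_i}$ and $z_{k+1}=x_{n_{i-1}}$, it follows that $\|z_{k+1}-z_j\|<\|z_k-z_j\|$.

Finally, $r(z_L)\ge t$, while $r(z_j)<5t_1\le t/3$ for $j<L$. So for $j<k\le L$,
$$\|z_k-z_j\|\ge\|z_L-z_j\|\ge\tfrac12\big(r(z_L)-r(z_j)\big)\ge t/3.\qquad∎$$

THEOREM 3.3. *Let $E$ be uniformly convex and let $K\subset B_E$ be nonempty, compact and convex. For $t\in(0,2]$, let $P$ be the largest number of points of $K$ with mutual distances at least $t/3$. Then*
$$\omega_n(K)\le t\qquad\text{for all }n>\frac1{6g^P(t)}.$$
*In particular, $\omega_n(K)\to0$.*

*Proof.* Otherwise Lemma 3.2 with $L=P$ would produce $P+1$ such points. ∎

In finite dimensions the number of iterations of $g$ need not depend on $t$.

THEOREM 3.4. *Let $\dim E=d<\infty$, and suppose that $\delta(s)\ge as^q$ on $(0,2]$, where $a>0$ and $q\ge2$. Put $k=L(E)+1\le2\cdot9^d+1$. Then*
$$\omega_n(B_E)\le Mn^{-q^{-k}}\quad(n\ge1),\qquad M=\Big(\frac{2\cdot9^q}{a\varepsilon^2}\Big)^{1/(q-1)}.$$
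*In particular,*
$$\omega_n(B^d)\le1296\,\varepsilon^{-2}\,n^{-2^{-13d-1}}.$$

*Proof.* We have $M\ge1$ and $g(t)/M\ge(t/M)^q$. Hence $g^k(t)\ge(t/M)^{q^k}$. Let $t=Mn^{-q^{-k}}$. If $t>2$ there is nothing to prove. Otherwise $g^k(t)\ge1/n$, and $r(x_n)\ge t$ would give, by Lemma 3.2, a self-approaching sequence $z_0,\dots,z_k$. This contradicts $k>L(E)$.

In the Euclidean case take $a=1/8$ and $q=2$, and use Lemma 2.4(b). ∎

We turn to lower bounds. Put $\kappa=(1-2\varepsilon)^2/16$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, $d\ge2$. For $j<d$, let $J_j$ be the skew-symmetric operator with $J_je_j=e_{j+1}$ and $J_je_{j+1}=-e_j$ which vanishes on the other basis vectors.

LEMMA 3.5. *Let $0<D_1\le\dots\le D_d\le\kappa$, and let $\theta_j>0$ satisfy $\theta_j^2\le\kappa D_j$ for $j<d$. Put*
$$D=\operatorname{diag}(D_1,\dots,D_d),\qquad\Omega_i=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\theta_jJ_j,\qquad U_i=I-D+\Omega_i\quad(i=0,1).$$
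*There are linear operators $S,T$ on Euclidean $\mathbb R^d$, of norm less than $1$, with the following properties.*

(a) *The step of (1.2) with $\beta=1/2$ is $U_0$ for $\alpha=\varepsilon$ and $U_1$ for $\alpha=1-\varepsilon$.*

(b) *For all $x$, $\langle x-Tx,x\rangle=\langle Dx,x\rangle$.*

(c) *If $\|x\|\le1$ and $y=(x+Tx)/2$, then the $j$-th coordinates of $Tx-x$, $y-x$ and $Sy-x$ have modulus at most*
$$b_j=D_j+\frac{\theta_{j-1}+\theta_j}{1-2\varepsilon},\qquad\text{where }\theta_0=\theta_d=0.$$

*Proof.* Define
$$T=I-D+\frac{(1-\varepsilon)\Omega_0-\varepsilon\Omega_1}{1-2\varepsilon},\qquad W=I-D+\frac{(1-\varepsilon)\Omega_1-\varepsilon\Omega_0}{1-2\varepsilon},\qquad V=\frac{I+T}2.$$
Let $x\ne0$ and $\sigma^2=\langle Dx,x\rangle$. Skew-symmetry gives $\langle x-Tx,x\rangle=\langle x-Wx,x\rangle=\sigma^2$.

The operators $J_j$ occurring in one $\Omega_i$ act on mutually orthogonal planes. Hence $\|\Omega_ix\|\le\sqrt\kappa\,\sigma$, and also $\|Dx\|\le\sqrt\kappa\,\sigma$. Therefore $\|x-Tx\|$ and $\|x-Wx\|$ are at most $2\sqrt\kappa\,\sigma/(1-2\varepsilon)=\sigma/2$. Consequently
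$$\|Tx\|^2,\ \|Wx\|^2\le\|x\|^2-\tfrac74\sigma^2,\qquad\|Vx\|^2\ge\|x\|^2-\sigma^2>0.$$
So $V$ is invertible, and both $T$ and $S=WV^{-1}$ have norm less than $1$.

For $\beta=1/2$ the step is $(1-\alpha)T+\alpha W$, which gives (a). Assertion (c) is read off from the entries of $T$, $V$ and $W$. ∎

The plane spanned by $e_j,e_{j+1}$ and its orthogonal complement are invariant under $U_{j\bmod2}$. On that plane the operator acts by
$$(u,w)\longmapsto\big((1-D_j)u-\theta_jw,\ \theta_ju+(1-D_{j+1})w\big). \tag{3.1}$$
In both constructions below, *stage $j$* consists of $k_j$ applications of $U_{j\bmod2}$. The stages are performed in the order $j=1,\dots,d-1$.

THEOREM 3.6. *Let $E$ be uniformly convex.*

(a) *We have $\omega_n(B_E)\to0$ if and only if $\dim E<\infty$. If $\dim E=\infty$, then even $\omega_n^{\rm aff}(B_E)$ is bounded below by a positive constant depending only on $\varepsilon$.*

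(b) *If $E$ is a Hilbert space and $K\subset B_E$ is nonempty, closed and convex, then $\omega_n(K)\to0$ if and only if $K$ is compact.*

*Proof.* Sufficiency follows from Theorem 3.3. For necessity we first construct an orbit in $\mathbb R^d$, for arbitrary $d\ge2$. Put
$$m=\lceil1000/\kappa\rceil,\qquad k_j=2^{d-j}m,\qquad D_j=\frac{16}{\kappa k_j^2}\qquad(1\le j\le d).$$
For $j<d$, any $\theta_j\in[\pi/(4k_j),\pi/k_j]$ satisfies $\theta_j^2\le\kappa D_j$ and $D_{j+1}\le\theta_j/4$. The map (3.1) sends a unit vector $v$ of its plane to
$$(1-\langle Dv,v\rangle)v+(\theta_j-\langle Dv,J_jv\rangle)J_jv.$$
The first coefficient lies in $[1-D_{j+1},1]$ and the second in $[3\theta_j/4,5\theta_j/4]$. So each application turns a vector through an angle in $[\theta_j/2,2\theta_j]$ and multiplies its length by at least $1-D_{j+1}$.

The total angle after $k_j$ applications to $e_j$ is continuous in $\theta_j$. It is at most $\pi/2$ at the left endpoint of the interval and at least $\pi/2$ at the right endpoint. Choose $\theta_j$ so that it equals $\pi/2$.

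Take $S,T$ from Lemma 3.5, start at $x_1=e_1$, and perform the stages. Throughout stage $j$ the iterate is a nonnegative combination of $e_j$ and $e_{j+1}$, of norm at most $1$. At the final index $N\ge d$ we have $x_N=\xi e_d$, where
$$\xi\ge1-\sum_{j<d}k_jD_{j+1}\ge1-\frac{64}{\kappa m}\ge\frac12.$$
By Lemma 3.5(b),
$$\|x_N-Tx_N\|\ge D_d\xi\ge c_0:=\frac8{\kappa m^2}. \tag{3.2}$$
The constant $c_0$ does not depend on $d$.

(a) Let $\dim E=\infty$. Take $\Lambda$ from Lemma 2.5 with $1-\eta\ge\max\{\|S\|,\|T\|,1/2\}$. Then $\Lambda S\Lambda^{-1}$ and $\Lambda T\Lambda^{-1}$ are linear nonexpansive self-mappings of $\Lambda(B^d)\subset B_E$. By (3.2), $\omega_N^{\rm aff}(B_E)\ge c_0/2$. Since $N\ge d$ and $d$ is arbitrary, monotonicity gives this bound at every index.

(b) Let $K$ be noncompact. It contains a sequence $\{v_n\}$ converging weakly to some $v\in K$, with $\|v_n-v\|\to\rho>0$. For each $d$ we can select $d$ terms, renamed $v_1,\dots,v_d$, such that the Gram matrix of the vectors $v_j-v$ is as close to $\rho^2I$ as we wish.

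The numbers in Lemma 3.5(c) satisfy
$$\sum_jb_j\le\frac{32}{\kappa m^2}+\frac{2\pi}{(1-2\varepsilon)m}\le\frac14.$$
Define the affine map
$$\varphi(h)=v+\tfrac12\sum_j(h_j+b_j)(v_j-v),\qquad h=(h_1,\dots,h_d)\in\mathbb R^d.$$
Let $h$ be $0$ or one of $x_n,Tx_n,y_n,Sy_n$ with $n\le N$ (taking $\beta_N=1/2$). By Lemma 3.5(c), the numbers $h_j+b_j$ are nonnegative and their sum is at most $\sqrt2+\frac12<2$. Hence $\varphi(h)\in K$.

Since $\|S\|,\|T\|<1$, the selection can be made so that $\varphi S\varphi^{-1}$ and $\varphi T\varphi^{-1}$ are nonexpansive on $Y=\varphi(\mathbb R^d)$ and $\|\varphi(h)-\varphi(h')\|\ge\frac\rho4\|h-h'\|$ for all $h,h'$. Let $P_K,P_Y$ be the metric projections. Then
$$\widetilde S=P_K\varphi S\varphi^{-1}P_Y,\qquad\widetilde T=P_K\varphi T\varphi^{-1}P_Y$$
are nonexpansive self-mappings of $K$ which fix $\varphi(0)$. With the same parameters, their iterates from $\varphi(e_1)$ are $\varphi(x_n)$, $n\le N$. By (3.2), $\omega_N(K)\ge\rho c_0/4$. As before, this bound holds at every index. ∎

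Finally, we determine the exact order for affine mappings.

THEOREM 3.7. *For $d\ge2$ there are positive constants $c_1,c_2$, depending only on $d$ and $\varepsilon$, such that*
$$c_1N^{-2^{1-d}}\le\omega_N^{\rm aff}(B^d)\le c_2N^{-2^{1-d}}\qquad(N\ge1).$$
*Consequently,*
$$c_1N^{-2^{1-d}}\le\omega_N(B^d)\le1296\,\varepsilon^{-2}N^{-2^{-13d-1}}.$$

*Proof.* *The lower bound.* By monotonicity we may assume that $N$ is large. Apply Lemma 3.5 with
$$D_j=\kappa N^{-2^{1-j}},\qquad\theta_j=D_{j+1},$$
so that $\theta_j^2=\kappa D_j$. Put $k_j=\lfloor1/(4\theta_j)\rfloor$ for $j<d$. Then $1/8\le k_j\theta_j\le1/4$ and $\sum k_j\le d\sqrt N/(4\kappa)\le N-1$.

Start at $e_1$ and apply $U_0$ exactly $N-1-\sum k_j$ times. Since $U_0e_1=(1-\kappa/N)e_1$, the result is $\xi_1e_1$ with $\xi_1\ge1/2$. Now perform the stages.

Before stage $j$ the iterate lies in the span of $e_1,\dots,e_j$. Suppose that its $j$-th coordinate is $\xi_j>0$. During the stage, the pair $(u,w)$ in (3.1) starts at $(\xi_j,0)$ and has norm at most $\xi_j$. Each step changes $u$ by at most $2\theta_j\xi_j$, so $u\ge\xi_j/2$ throughout. Each step therefore replaces $w$ by at least $(1-\theta_j)w+\theta_j\xi_j/2$. At the end of the stage,
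$$\xi_{j+1}\ge\tfrac12\xi_j\big(1-(1-\theta_j)^{k_j}\big)\ge\tfrac12\xi_j(1-e^{-1/8})\ge\xi_j/20.$$
Thus $\xi_d\ge20^{-d}$. Lemma 3.5(b) gives
$$r(x_N)\ge\langle Dx_N,x_N\rangle\ge\kappa\,400^{-d}N^{-2^{1-d}}.$$

*The upper bound.* The symbol $\lesssim$ hides constants depending only on $d$ and $\varepsilon$. After translating and dividing by $2$, we may assume that $0\in F$ and $\|x_n\|\le1$ for all $n$. Since $C$ has nonempty relative interior, $S$ and $T$ extend to linear operators of norm at most $1$ on its span. Extend them by the identity on the orthogonal complement.

Put $A_1=I-T$, $A_2=I-S$ and $Q(x)=\langle A_1x,x\rangle+\langle A_2x,x\rangle$. The identity
$$2\langle A_1x,x\rangle=\|x\|^2-\|Tx\|^2+\|A_1x\|^2, \tag{3.3}$$
together with its analogues for $S$, $T^*$ and $S^*$, shows that both summands of $Q$ are nonnegative and that
$$\|A_lx\|^2,\ \|A_l^*x\|^2\le2Q(x)\qquad(l=1,2). \tag{3.4}$$
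For one step $U$ we have
$$\begin{aligned}\|x\|^2-\|Ux\|^2={}&(1-\alpha+\alpha\beta)(\|x\|^2-\|Tx\|^2)+\alpha\beta(1-\beta)\|A_1x\|^2\\&+\alpha(\|y\|^2-\|Sy\|^2)+\alpha(1-\alpha)\|Tx-Sy\|^2.\end{aligned}$$
All four terms are nonnegative, and their coefficients are at least $\varepsilon^3$. By (3.3) they control $\langle A_1x,x\rangle$. They also control $\langle A_2y,y\rangle$, because $A_2y=(1-\beta)A_1x+(Tx-Sy)$. Moreover, $\langle A_2x,x\rangle\le2\langle A_2y,y\rangle+4\|A_1x\|^2$. Hence there is $c=c(\varepsilon)\in(0,1/8]$ with
$$\|Ux\|^2\le\|x\|^2-2cQ(x). \tag{3.5}$$
Summing along the orbit, we find $n_0\le N$ with $Q(x_{n_0})\lesssim1/N$.

Let $f_1,\dots,f_d$ be an orthonormal eigenbasis of $Q$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_d\le4$. Let $P_j$ be the orthogonal projection onto the span of $f_j,\dots,f_d$, and put
$$X_j=\sup_{n\ge n_0}\|P_jx_n\|\le1,\qquad Y_j=\max_{i\le j}\lambda_iX_i^2.$$
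Since $\|x_n\|$ is nonincreasing, $Y_1\le Q(x_{n_0})\lesssim1/N$.

Fix $j<d$. For $n\ge n_0$ write $w_n=P_{j+1}x_n$ and $v_n=x_n-w_n$, so that $Q(v_n)\le dY_j$. If $U$ is the $n$-th step, then
$$w_{n+1}=P_{j+1}Uw_n+P_{j+1}(Uv_n-v_n).$$
Apply (3.5) to the first term, and Lemma 3.1(a) and (3.4) to the second. This gives
$$\|w_{n+1}\|\le(1-c\lambda_{j+1})\|w_n\|+2\sqrt{2dY_j}.$$
Also $\lambda_{j+1}\|w_{n_0}\|\le2\sqrt{Q(x_{n_0})}$. Induction on $n$ now yields
$$\lambda_{j+1}X_{j+1}\lesssim N^{-1/2}+\sqrt{Y_j}. \tag{3.6}$$
As $X_{j+1}\le1$, induction on $j$ gives $Y_j\lesssim N^{-2^{1-j}}$.

The last direction needs a sharper estimate than (3.4). Write $x_N=v+\xi f_d$ with $v\perp f_d$. Then $r(v)\lesssim\sqrt{Y_{d-1}}$ and $|\xi|\le X_d\le X_{d-1}$. Using the adjoint bound in (3.4), we get
$$\|A_lf_d\|\le\langle A_lf_d,f_d\rangle+\sum_{i<d}\|A_l^*f_i\|\lesssim\lambda_d+\sqrt{\lambda_{d-1}}.$$
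Together with (3.6), this gives
$$r(x_N)\lesssim\sqrt{Y_{d-1}}+\lambda_dX_d\lesssim N^{-2^{1-d}}.$$
The last assertion of the theorem follows from Theorem 3.4. ∎

REMARK 3.8.

1. Theorems 3.3 and 3.4 use the iteration only through Lemma 3.1. That lemma also holds for (1.1): in its proof use $r(x)\le\|x-Tx\|+\|x-Sy\|$ and replace the pair $Tx,Sy$ by $x,Sy$. So both theorems hold for (1.1) as well.

2. They also hold for the parallel algorithm $x_{n+1}=\gamma_{n,0}x_n+\sum_{i=1}^{l}\gamma_{n,i}T_ix_n$ for nonexpansive self-mappings $T_1,\dots,T_l$ of $C$ with a common fixed point, provided the weights sum to $1$ and are all at least $\varepsilon$. Here $r(x)=\max_i\|x-T_ix\|$, and Lemma 3.1(b) follows by applying Lemma 2.2 to $x-z$ and $T_ix-z$ for a maximizing $i$. For such mappings and weights on compact convex sets, the variation condition of [8] is therefore not needed.

3. The loss of one square root per dimension in Theorem 3.7 resembles Sturm's error bounds for linear matrix inequalities [9]. We do not determine the exact exponent for nonlinear mappings, although the bound of [2] allows $13$ to be replaced by $8$ in Theorems 3.4 and 3.7. We also leave open whether Theorem 3.6(b) extends to all uniformly convex spaces.
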